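# Short Proofs for Decentralized Protection against SIS Epidemics in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajanovski, Hayel, Altman, Wang and Van Mieghem characterized the equilibria of a game in which each node either buys immunity or accepts its mean-field SIS infection risk. We give short, self-contained proofs of their characterization for complete and complete bipartite networks, and of their Price of Anarchy bounds for pure strategies above the epidemic threshold. No derivative is taken and no quadratic equation is solved. Two conventions implicit in the original proofs are shown to be necessary: uniqueness of the pure equilibrium count needs a tie-breaking rule, and bipartite balance concerns equilibria at which the cluster sizes do not bind. For such equilibria we obtain a stronger balance bound. For cliques that share one unprotected core node, the same method finds a pure equilibrium in one round of best responses.

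*Index Terms:* SIS epidemics, protection games, ordinal potential, Price of Anarchy.

## I. Introduction

In the Susceptible Infected Susceptible (SIS) model, a cured node can be infected again, so a virus may persist in a network. Trajanovski *et al.* [1] let each node choose between paying $C$ for immunity and paying $H$ times its steady-state infection probability. Their main result describes the equilibria of this game and their efficiency. It is stated in parts: Propositions 1, 2, 4, 5 and Corollary 2 of [1] treat the complete graph, while Propositions 8, 9 and Corollaries 5, 6 treat the complete bipartite graph.

This paper reproves that result from two observations. First, a node's choice depends on the *sign* of a cost difference, which is much simpler than the difference itself. Second, the excess of the network over the epidemic threshold must be paid for by either protection or infection, and each has a minimum unit price.

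The contributions are the following.

1. On a *single community* network, one division turns the indifference equation into a sum of monotone terms. Existence and uniqueness of the symmetric mixed equilibrium follow together. This replaces the differentiation and telescoping estimate in [1].
2. On a *bipartite* network, comparing two equilibrium inequalities gives the balance of the clusters in one line, when the cluster sizes do not bind. This replaces the bounds by roots of quadratics in [1] and needs a weaker hypothesis. An explicit ordinal potential proves existence of an equilibrium, which [1] states without an existence argument.
3. The bipartite social optimum, taken over real cluster counts as in [1], follows from two inequalities. This replaces a search through critical points and boundary cases.
4. On a *multi-communities* network, where [1] offers a heuristic, one suitably ordered round of best responses reaches a pure equilibrium.

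Read literally, the statements in [1] fail at ties and at the boundary of the strategy space. We include the necessary qualifications and justify them by counterexamples. We do not treat the learning algorithm of [1], its approximation of the mixed equilibrium, or the convergence of its heuristic.

Section II reviews earlier work and Section III defines the model. Sections IV, V and VI state the results for the three topologies. Section VII gives examples and Section VIII concludes. The proofs are in Appendices A, B and C and rely on no result of [1].

## II. Related work

The epidemic model is the N-intertwined mean-field approximation (NIMFA) [2]. A related antivirus game is studied in [3]. Hota and Sundaram [4] obtain threshold equilibria for a continuum of players under a degree-based approximation. Centralized vaccination in multipartite populations is analyzed in [5].

The potential on the complete graph is Rosenthal's [6], [7], as in [1]. The pure equilibrium calculation in [1] is already elementary, and ours is essentially the same. For symmetric two-action games, Peña, Lehmann and Nöldeke [8] deduce uniqueness of an interior equilibrium from a single sign change, through the variation-diminishing property of Bernstein polynomials. We take the same view of signs but do not need that theorem. The division that replaces it is the classical device for the one-sign-change case of Descartes' rule.

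Existence in two-sided games of strategic substitutes is usually proved by reversing the order on one side and applying a fixed-point theorem [9], [10]. Here nodes on the same side also affect each other, so that argument would have to be applied to the two cluster counts. Our ordinal potential, a notion from [7], needs no fixed-point theorem and also shows that improving moves terminate. Finally, inserting players one at a time, as we do in Section VI, is a familiar idea from congestion games with player-specific costs [11].

## III. SIS epidemics on networks

Let $\tau_{ij}$ be the effective spreading rate between nodes $i$ and $j$. It is zero when there is no link. Except in the multi-communities network, every link has the same rate $\tau>0$. If $U$ is the set of unprotected nodes, the NIMFA steady state satisfies

$$
v_i=1-\frac{1}{1+\sum_j\tau_{ij}v_j}\quad(i\in U),\qquad v_i=0\quad(i\notin U). \tag{1}
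$$

The metastable state $v(U)$ is the largest nonnegative solution. The right-hand side of (1) is continuous and nondecreasing in $v$, and nondecreasing in $U$. Its iterates from the all-ones vector therefore decrease to $v(U)$. It follows that $v(U)$ is nondecreasing in $U$ and respects the symmetries of the network. Also, $v_i(U)<1$.

A player who invests pays $C>0$, and an unprotected player $i$ pays $Hv_i(U)$, where $H>0$. We write $q=C/H$ and $x_+=\max\{x,0\}$.

**Definition 1.** A profile is a *pure Nash equilibrium* if $v_i(U)\le q$ for every unprotected player and $v_i(U\cup\{i\})\ge q$ for every investor. It is *cautious* if the first inequalities are strict, so that indifferent players invest.

The cautious convention is the one used in the proof of Proposition 2 and the statement of Proposition 8 in [1]. The *social cost* $S$ is the sum of the players' costs. The *Price of Anarchy* (PoA) is the largest social cost of a pure equilibrium divided by the least social cost of any profile. No player pays more than $C$ at an equilibrium, since investing is always possible.

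If $q\ge1$, not investing is strictly dominant, and in the only equilibrium, pure or mixed, nobody invests. For $q<1$ we put

$$
r=\frac{1}{\tau(1-q)}.
$$

### A. Single community (full mesh) network

Suppose that $n$ nodes of $K_N$ are unprotected. Then (1) becomes $v/(1-v)=\tau(n-1)v$. Thus $v(1)=0$ and

$$
v(n)=\Big(1-\frac1{\tau(n-1)}\Big)_+\qquad(n\ge2). \tag{2}
$$

### B. Bipartite network

Let the clusters $\mathcal M$ and $\mathcal N$ of $K_{M,N}$ contain $m$ and $n$ unprotected nodes. A nonzero state satisfies

$$
\frac1{v^{\mathcal M}}=1+\frac1{\tau n\,v^{\mathcal N}},\qquad \frac1{v^{\mathcal N}}=1+\frac1{\tau m\,v^{\mathcal M}}.
$$

This system is linear in the reciprocals and has a positive solution exactly when $\tau^2mn>1$. Hence

$$
v^{\mathcal M}(m,n)=\frac{(\tau^2mn-1)_+}{\tau m(\tau n+1)}\qquad(m\ge1), \tag{3}
$$

and $v^{\mathcal N}$ is obtained by exchanging $m$ and $n$.

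### C. Multi-communities network

Community $\ell$ has $N_\ell$ players. Together with a common core node, they form a clique whose links have rate $\tau_\ell>0$. The core is not a player and is never protected. Let $u$ be its infection probability. If $n_\ell\ge1$ players of community $\ell$ are unprotected, their infection probability $v_\ell$ satisfies

$$
\frac{v_\ell}{1-v_\ell}=\tau_\ell\big((n_\ell-1)v_\ell+u\big). \tag{4}
$$

## IV. Game model on a single community network

Let $N\ge2$. When $k$ other nodes are unprotected, giving up protection changes a node's cost by $d_k=Hv(k+1)-C$. For $q<1$, equation (2) gives

$$
\operatorname{sgn}d_k=\operatorname{sgn}(k-r). \tag{5}
$$

### A. Pure strategies

**Proposition 1.** *The game on $K_N$ has the exact potential $\Phi(n)=C(N-n)+H\sum_{j=1}^n v(j)$. For $q<1$, the cautious equilibria are the profiles with*

$$
n^*=\min\{N,\lceil r\rceil\}
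$$

*unprotected nodes. Other pure equilibria exist exactly when $r$ is an integer smaller than $N$, and they have $r+1$ unprotected nodes.*

**Corollary 1.** *If $\tau(N-1)>1$, then for all $C,H>0$,*

$$
1\le\mathrm{PoA}\le\frac{1}{1-(1+1/\tau)/N}.
$$

### B. Symmetric mixed strategies

Now let all nodes invest independently with the same probability $p$.

**Proposition 2.** *The game on $K_N$ has exactly one symmetric mixed equilibrium $p^*\in[0,1]$. If $C<H\big(1-\frac1{\tau(N-1)}\big)$, then $0<p^*<1$. Otherwise $p^*=0$.*

### C. Comparison of strategies

If $p^*>0$, every node is indifferent and the expected social cost is $CN$. A cautious pure equilibrium is then strictly cheaper, because its $n^*\ge1$ unprotected nodes each pay less than $C$.

## V. Game model in bipartite network

For $q<1$, define

$$
w(x)=\frac{1+q\tau x}{\tau^2(1-q)x}=b+\frac cx,\qquad b=qr,\quad c=(1-q)r^2,
$$

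with $w(0)=\infty$. The function $w$ is positive and strictly decreasing, and $w(r)=r$. By (3), $v^{\mathcal M}-q$ has the sign of $\tau^2(1-q)mn-(1+q\tau m)$, so

$$
\operatorname{sgn}\big(v^{\mathcal M}(m,n)-q\big)=\operatorname{sgn}\big(n-w(m)\big). \tag{6}
$$

Consequently, $(m,n)$ is a cautious equilibrium exactly when

$$
w(m+1)\le n<w(m),\qquad w(n+1)\le m<w(n), \tag{7}
$$

where $w(m+1)\le n$ is omitted if $m=M$, and $w(n+1)\le m$ is omitted if $n=N$.

We call the equilibrium *unconstrained* if all four inequalities hold. This is automatic when each cluster contains an investor. By (6), these are the four inequalities displayed in [1, Proposition 8], from which the balance statement there is derived.

**Proposition 3.** *Consider $K_{M,N}$ with $q<1$.*

1. *A cautious equilibrium exists, and the game has the ordinal potential*
$$
\Psi(m,n)=mn-\sum_{j=1}^m w(j)-\sum_{j=1}^n w(j).
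$$
*That is, a unilateral move changes $\Psi$ and the mover's cost with the same sign.*
2. *Among cautious equilibria, each of $m$ and $n$ determines the other.*
3. *Every unconstrained equilibrium satisfies*
$$
|m-n|<\frac HC-1.
$$
*It satisfies $|m-n|\le1$ if $q\ge\frac13$ or $\tau\ge1$.*
4. *For some parameters there are several unconstrained equilibria above the epidemic threshold with $|m-n|\ge2$.*

The hypothesis for $|m-n|\le1$ in [1] is that $q\ge\frac12$ or

$$
\tau\ge\frac{(1+q)(1-2q)}{2q(1-q)}=1+\frac{1-3q}{2q(1-q)}.
$$

For $q<\frac13$ this forces $\tau>1$, so part 3 covers that whole range. For $q\ge\frac12$, part 3 even gives $m=n$.

We turn to efficiency, now for arbitrary $C,H>0$. By (3),

$$
S(m,n)=C(M+N-m-n)+H(\tau^2mn-1)_+\,h(m,n), \tag{8}
$$

where

$$
h(m,n)=\frac1{\tau(\tau m+1)}+\frac1{\tau(\tau n+1)}.
$$

As in [1], we minimize over real $m$ and $n$. The result is a lower bound for integer profiles, which is what the PoA bound needs.

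**Proposition 4.** *Name the clusters so that $M\ge N$, and let $P=\tau^2MN-1$. If $P\le0$, the minimum of $S$ on $[0,M]\times[0,N]$ is $S(M,N)=0$. If $P>0$, it is*

$$
S_{\min}=P\min\Big\{\frac{C}{\tau^2M},\;Hh(M,N)\Big\}.
$$

*It is attained at $(M,\frac1{\tau^2M})$ when the first entry is minimal, and at $(M,N)$ when the second is.*

**Corollary 2.** *If $\tau^2MN>1$, then $\mathrm{PoA}\le C(M+N)/S_{\min}$. This upper bound exceeds $\max\{2,C/H\}$.*

## VI. Game model in multi-communities network

We use Definition 1, so a deviating player takes its effect on the core into account. For $q<1$, put $r_\ell=1/(\tau_\ell(1-q))$ and give the $j$-th player of community $\ell$ the label

$$
\theta_\ell(j)=q(r_\ell+1-j).
$$

Consider the following procedure.

1. Start with every player investing.
2. Visit each player once, in nonincreasing order of the labels.
3. The visited player gives up protection if and only if this strictly lowers its cost.

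**Proposition 5.** *For $q<1$ and arbitrary community sizes and rates, the procedure ends at a cautious pure Nash equilibrium.*

## VII. Numerical examples

### A. Single community network

Let $\tau=q=\frac12$ and $N\ge5$. Then $r=4$, and both $n=4$ and $n=5$ are Nash equilibria. Uniqueness therefore needs a tie-breaking rule.

The PoA bound is derived in [1] from the assertion that the optimal count is $N$ or $\lceil1+1/\tau\rceil$. That assertion overlooks rounding down. For $N=3$, $\tau=\frac23$, $C=\frac1{10}$ and $H=\frac12$, we have $S(2)=\frac1{10}<\frac38=S(3)$. Our proof of Corollary 1 does not use it.

### B. Bipartite network

Let $\tau=q=\frac12$ and $M=N=7$, so that $w(x)=2+8/x$. The pair $(1,7)$ is a cautious equilibrium, since $w(2)\le7<w(1)$, $1<w(7)$ and $n=N$. It lies above the epidemic threshold. Balance can thus fail when a cluster size binds.

For these parameters no pair satisfies all of (7). By Proposition 3, such a pair would have $m=n$. Then $m<w(m)$ gives $m\le3$, whereas $m\ge w(m+1)\ge w(4)=4$. The existence statement therefore needs the boundary exceptions in (7).

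## VIII. Conclusions

In each of the three topologies, a node's preference reduces to one comparison: $k$ with $r$, $n$ with $w(m)$, or $u$ with $\theta_\ell(n_\ell)$. These comparisons give the characterization in [1] for complete and complete bipartite graphs, with ties and boundaries accounted for. They also give a stronger balance bound for unconstrained equilibria and a finite construction for communities with a common core.

## Appendix

### A. Proofs for a single community network

**Proposition 1.** We have $\Phi(k+1)-\Phi(k)=d_k$, so $\Phi$ is an exact potential. By (5), a count $n\in\{0,\dots,N\}$ is an equilibrium exactly when $\min\{N,r\}\le n\le r+1$. It is cautious exactly when the last inequality is strict, which leaves only $n^*$. ∎

**Corollary 1.** Put $n_0=1+1/\tau<N$ and $H'=HN/(N-1)$. For $n\ge2$, equation (2) gives $nv(n)=\frac n{n-1}(n-n_0)_+$. Hence, for every $n\in\{0,\dots,N\}$,

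$$
S(n)\ge C(N-n)+H'(n-n_0)_+\ge\min\{C,H'\}(N-n_0).
$$

If $C\le H'$, this yields $\mathrm{PoA}\le N/(N-n_0)$, since an equilibrium costs at most $CN$. If $C>H'$, then $q>1$ and nobody invests. The equilibrium cost $S(N)=H'(N-n_0)$ is then optimal. ∎

**Proposition 2.** The case $q\ge1$ was settled in Section III. For $q<1$, the stated condition on $C$ is equivalent to $r<N-1$. The expected cost of not investing, minus $C$, is

$$
D(p)=\sum_{k=0}^{N-1}\binom{N-1}{k}d_k(1-p)^kp^{N-1-k}.
$$

Since $D(1)=-C<0$, the value $p=1$ is never an equilibrium. The value $p=0$ is one exactly when $d_{N-1}\le0$, that is, when $r\ge N-1$. A value $0<p<1$ is one exactly when $D(p)=0$. With $t=(1-p)/p\in(0,\infty)$,

$$
\frac{D(p)}{p^{N-1}t^{r}}=\sum_{k=0}^{N-1}\binom{N-1}{k}d_k\,t^{\,k-r}.
$$

By (5), *each coefficient has the sign of its exponent*. Every nonzero term is thus strictly increasing in $t$, and the sum tends to $-\infty$ as $t\to0$. If $r\ge N-1$, the sum is always negative. If $r<N-1$, it tends to $+\infty$ as $t\to\infty$ and has exactly one zero. ∎

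### B. Proofs for a bipartite network

**Proposition 3.**

1) We have $\Psi(m,n)-\Psi(m-1,n)=n-w(m)$. By (6) and symmetry, $\Psi$ is an ordinal potential. Among its minimizers, choose one with least $m+n$. Giving up protection cannot lower $\Psi$, and buying protection strictly raises it. This minimizer is a cautious equilibrium.

2) Since $w$ decreases, (7) with its boundary exceptions forces

$$
m=\#\{j\in\{1,\dots,M\}:w(j)>n\}.
$$

The same holds with the clusters exchanged.

3) The four inequalities (7) are symmetric, so assume $m\le n$. We have $m\ge w(n+1)>0$. Also $m\le n<w(m)$, which gives $m<r$ because $w$ decreases and $w(r)=r$. The inequalities $n<w(m)$ and $w(n+1)\le m$ read

$$
m(n-b)<c\le(n+1)(m-b).
$$

Cancelling $mn$ between the outer terms leaves

$$
b(n-m+1)<m<r=b/q.
$$

Thus $n-m<1/q-1$, and so $n-m\le1$ if $q\ge\frac13$. If $q<\frac13$ and $\tau\ge1$, then

$$
n<w(m)\le w(1)\le\frac{1+q}{1-q}<2,
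$$

so $m=n=1$.

4) Take $\tau=\frac35$, $q=\frac1{10}$ and $M,N\ge4$. Then $w(x)=(250+15x)/(81x)$, so $w(2)\le3<w(1)$ and $w(4)\le1<w(3)$. Both $(1,3)$ and $(3,1)$ satisfy (7), and $\tau^2mn=\frac{27}{25}>1$. ∎

**Proposition 4.** The case $P\le0$ is immediate from (8). Let $P>0$ and put $z=(\tau^2mn-1)_+\in[0,P]$. Then

$$
P-z\le\tau^2\big(N(M-m)+m(N-n)\big)\le\tau^2M(M+N-m-n).
$$

Since also $h(m,n)\ge h(M,N)$, equation (8) gives

$$
S(m,n)\ge(P-z)\frac{C}{\tau^2M}+z\,Hh(M,N)\ge S_{\min}.
$$

The two stated points lie in the rectangle and have costs $PC/(\tau^2M)$ and $PHh(M,N)$, respectively. ∎

**Corollary 2.** An equilibrium costs at most $C(M+N)$, and every profile costs at least $S_{\min}$. For the second claim, take $M\ge N$ and note that

$$
S_{\min}\le\frac{PC}{\tau^2M}<CN\le\frac{C(M+N)}2,\qquad S_{\min}\le S(M,N)<H(M+N).\qquad\blacksquare
$$

### C. Proof for a multi-communities network

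**Proposition 5.** We first show that, at any profile with $n_\ell\ge1$,

$$
v_\ell<q\iff u<\theta_\ell(n_\ell). \tag{9}
$$

If $v_\ell>0$, equation (4) says that $g(v_\ell)=n_\ell-1$, where

$$
g(x)=\frac1{\tau_\ell(1-x)}-\frac ux
$$

is strictly increasing on $(0,1)$. Thus $v_\ell<q$ is equivalent to $n_\ell-1<g(q)=r_\ell-u/q$, which is (9). If $v_\ell=0$, then $u=0$ by (4). By monotonicity in $U$, these $n_\ell$ players cannot sustain an infection on their own, so (2) gives $n_\ell-1\le1/\tau_\ell<r_\ell$. Both sides of (9) then hold.

A player who keeps protection at its turn would have had infection probability at least $q$ without it. The unprotected set only grows, so this remains true to the end, and no investor wishes to deviate. By symmetry, all later players of that community keep protection too. The unprotected players of community $\ell$ are therefore always its first $n_\ell$ players.

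If nobody gives up protection, we are done. Otherwise, let $\theta$ be the label of the last player who does. That move creates the final profile, so (9) gives $u<\theta$ there. For every $\ell$ with $n_\ell\ge1$, the visiting order gives $\theta_\ell(n_\ell)\ge\theta>u$. Hence $v_\ell<q$ by (9). ∎
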